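# Offers Nobody Takes

Claude

*Autonomous unpublished manuscript*

## Optimal Advance-Purchase Menus for a Loss-Averse Consumer

**ABSTRACT**

This paper studies a monopolist who may offer any finite menu of lotteries to a consumer with linear, expectation-based loss aversion, in the loss-only model of Lin (2021). Payments are bounded below but not above. Under preferred personal equilibrium, I find the supremum of profit for every outside option, provided that the coefficient of loss aversion in consumption is at most 2 or the value is certain. The supremum is approached by a sure sale listed next to offers that are never taken. With a fixed reference, the formula covers every finite selling mechanism. For all coefficients, I also find the profit that the seller can guarantee across all personal equilibria. With two states and equal positive coefficients, this guarantee is below the expected value of the good under a fixed reference, and can exceed it when the reference updates. For finitely many private types with common loss aversion in money and state-independent contracts, I derive the guarantee and, when that loss aversion is positive and cash prizes are unlimited, a revelation principle for preferred personal equilibrium.

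## 1. Introduction

A seller of tickets or holidays often lists more offers than his customers use. For a standard consumer, an offer that she rejects might as well be absent. This is not so for a consumer whose reference point is her own expectation, as in Kőszegi and Rabin (2006). She can adopt only a plan that she would carry out, and a rejected offer may be what makes her favorite plan incredible.

Lin (2021) gives a clear instance. His seller commits to a spot price that is never paid, and the consumer responds by pre-purchasing at more than the good's expected value. In that analysis the reference updates before the spot market opens, and the effect reverses when the reference is held fixed.

Lin's seller chooses two prices. Other studies let the seller choose a price distribution (Heidhues and Kőszegi, 2014) or the availability of a bargain (Rosato, 2016). The usual revelation argument cannot tell us whether these instruments are the best ones, because deleting the unchosen offers can make it credible again not to buy. This leaves two questions. How much can the seller earn when he is free to design the offers? And what does reference updating contribute?

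In this paper, I let the seller offer any finite menu of lotteries over delivery and payment. He may pay the consumer at most $R\ge0$, while her payments to him are not capped. Let $\lambda^V$ and $\lambda^M$ be her coefficients of loss aversion in value and in money. For independent draws $\omega,\omega'$ of her value, put
$$a=\mathbb E[\omega],\qquad b=\lambda^V\,\mathbb E[\min\{\omega,\omega'\}].$$

My main result gives the supremum of profit under preferred personal equilibrium (PPE) for an arbitrary outside option, when $\lambda^V\le2$ or the value is certain. With a fixed reference, the supremum over all finite mechanisms is
$$a+\min\Big\{b,\ \frac{b+\lambda^MR}{2}\Big\}.$$
The consumer buys for sure at a sure price, and all the randomness lies in offers that she rejects. Without cash prizes, the seller collects exactly half of the attachment premium $b$. Each dollar of a prize that he never pays adds $\lambda^M/2$ to his profit, until he collects all of it.

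The second result drops the assumption that the consumer selects her preferred equilibrium. A contract can be made her only personal equilibrium if and only if it beats the outside option according to one explicit function, which I call the potential. With a fixed reference, the profit that the seller can guarantee is $(2a+b)/(2+\lambda^M)$.

Together, these results identify the role of updating in Lin's two-state game. Under PPE, a seller does not need updating to charge more than the expected value, as long as $\lambda^V>0$. With equal positive coefficients, however, he can do so in *every* personal equilibrium when the reference updates, and no finite mechanism achieves this when it is fixed.

This paper contributes to the literature on pricing under expectation-based loss aversion. The idea of eliminating the plan not to buy, one step at a time, is due to Heidhues and Kőszegi (2014). Balzer and Rosato (2023) use secret reserve prices to a similar end, and half of the attachment effect appears in their formulas for bidders who are not loss averse in money. Karle and Möller (2020) study advance selling with a fixed reference, and Carbajal and Ely (2016) and Hahn et al. (2018) study screening. To my knowledge, the matching upper and lower bounds over all menus are new, as is the dependence of profit on $R$.

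The paper also relates to mechanism design beyond expected utility. Azevedo and Gottlieb (2012) profit from large gambles that prospect-theory consumers accept. Gershkov et al. (2022) derive optimal static auctions. Ahn, Zhang, and Zhang (2026) and Zhang and Zhang (2026) remove information rents by resolving risk gradually, and the latter include an example with news utility. My main results instead concern payments above the consumer's value when there is no information rent to remove.

The method borrows the potential of Monderer and Shapley (1996) and the divide-and-conquer logic of Segal (2003). Morris, Oyama, and Takahashi (2024) connect potentials with unique implementation in games among several players.

Section 2 sets out the model, and Section 3 solves the seller's problem. Section 4 returns to the spot market. Section 5 adds private information, and Section 6 concludes. Proofs are in the Appendix.

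## 2. Model

### 2.1 The Advance-purchase Game with Menus

A seller (he) has one good and no cost. Its value $\omega$ to the consumer (she) takes finitely many positive values, according to a commonly known distribution. Write $s(z)=\Pr(\omega>z)$, so that $a=\int_0^\infty s\,dz$ and $b=\lambda^V\int_0^\infty s^2\,dz$.

A **contract** specifies, for each state $\omega$, a finite lottery over delivery and a payment $m\ge-R$. Here $R\in[0,\infty)$ is the largest cash prize that the seller may offer. The consumer's material payoff is $(k^V,k^M)$, where $k^V=\omega$ if the good is delivered, $k^V=0$ otherwise, and $k^M=-m$. Profit is the expected payment. Let $O$ denote no trade, and let $F_p$ denote the **sure sale** at price $p$.

A **menu** is a finite set of contracts that contains a given **default** $G$. The default is what the consumer obtains by declining every advance offer, and $m_G$ denotes its payment. The seller commits to a menu, and the consumer chooses from it before learning $\omega$.

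Contracts may depend on the state, as they can when the state is the weather. When $G=O$, the menus that I construct for sure sales do not use this possibility.

### 2.2 Preference and Solution Concepts

Preferences are those of Lin (2021). The utility of a contract $D$ under a reference contract $Z$ is
$$U(D|Z)=\sum_{d\in\{V,M\}}\mathbb E\big[k^d-\lambda^d(r^d-k^d)^+\big],\tag{1}$$
where $\lambda^V,\lambda^M\ge0$, and the payoffs $k$ and $r$ are drawn independently from $D$ and $Z$. This function is affine in each argument. It depends only on the value and money marginals, so I identify contracts that have the same marginals.

A **plan** $\sigma$ is a probability distribution on the menu. I use the same symbol for the contract that it induces.

**Definition 1.** A plan $\sigma$ is a **personal equilibrium** (PE) if every contract in its support maximizes $U(\cdot|\sigma)$ on the menu. It is a **preferred personal equilibrium** (PPE) if it maximizes $U(\sigma|\sigma)$ among all PEs.

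**Definition 2.** The seller's **guarantee** is the supremum, over menus, of the lowest profit in any PE.

Mixed plans are allowed throughout, including in the claims of uniqueness.

### 2.3 Reference Timing and the Default

The two timing assumptions in Lin (2021) correspond to different defaults.

**Fixed reference.** Suppose that the reference is formed once, after the mechanism is announced and before any chance move. Consider any finite game form with perfect recall in which the consumer can secure no trade. Her pure strategies generate a menu containing $O$.

For a given reference, she maximizes expected utility. A credible plan is therefore optimal ex ante. Conversely, a plan that is optimal ex ante can be made credible at unreached nodes without changing its outcome. The game and the menu thus have the same PE outcomes, and the same preferred ones. Hence $G=O$ covers *all finite mechanisms*, including random prices, rationing, refunds, and spot markets.

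**Updated reference.** Suppose instead that the reference is formed again after $\omega$ is learned. Under PPE, a consumer facing a spot price $p_2$ then buys if and only if $p_2\le\omega$ (Lin, 2021, Lemma 1). Let $G(p_2)$ be the resulting contract. Advance contracts require no later decision, so the advance-purchase stage is a menu with default $G(p_2)$.

## 3. Consumer Behavior and Optimal Pricing

### 3.1 A Potential for Personal Equilibrium

Define the **potential** of a contract by
$$\Phi(D)=\sum_d\mathbb E\Big[k^d+\frac{\lambda^d}{2}\min\{k^d,\tilde k^d\}\Big],\tag{2}$$
where $k$ and $\tilde k$ are independent draws from $D$. This is a rank-dependent functional with quadratic weights. Masatlioglu and Raymond (2016) find a representation of this kind for $U(D|D)$, but the weights differ, and both functions matter below.

Let $S^d_D(z)=\Pr_D(k^d>z)$. For differences of contracts, define
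$$\langle C-C',D-D'\rangle=\sum_d\lambda^d\int(S^d_C-S^d_{C'})(S^d_D-S^d_{D'})\,dz,$$
and let $\|\cdot\|$ be the associated seminorm.

**LEMMA 1.** *For any contracts $C,D,Z$,*
$$U(D|C)-U(C|C)=\Phi(D)-\Phi(C)-\tfrac12\|D-C\|^2,\tag{3}$$
$$U(D|Z)-U(C|Z)=U(D|C)-U(C|C)+\langle D-C,Z-C\rangle.\tag{4}$$
*Any contract that maximizes $\Phi$ on a menu is a PE. So is any local maximizer of $\Phi$ on the set of plans.*

The set of PEs is therefore nonempty. It is also closed, so a PPE exists.

Equation (3) shows both what the seller can do and what he cannot. He can tempt the consumer through small steps that raise $\Phi$, because the last term is of second order. He cannot eliminate every equilibrium whose potential is at least $\Phi(G)$.

### 3.2 Optimal Menus under Preferred Personal Equilibrium

Two numbers summarize the default. The first, $P(G)$, is the highest price at which a consumer who expects a sure purchase does not deviate to $G$. It is the unique solution of $U(F_p|F_p)=U(G|F_p)$, that is, of
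$$p=\int_0^\infty(s-S^V_G)(1+\lambda^Vs)\,dz+\mathbb E[m_G]+\lambda^M\mathbb E[(m_G-p)^+].\tag{5}$$
The second is $Q(G)=a+b/2-\Phi(G)$, the gain in potential from replacing $G$ by a free good. It satisfies
$$\Phi(F_p)-\Phi(G)=Q(G)-(1+\lambda^M/2)\,p.\tag{6}$$

The following proposition is the main result.

**PROPOSITION 1.** *For any default $G$ and any $R\ge0$, let*
$$\Pi(G,R)=\min\Big\{P(G),\ Q(G)+\frac{\lambda^MR}{2}\Big\}.$$

*(i) We have $\Pi(G,R)\ge\mathbb E[m_G]$. For every $p$ strictly between these two numbers, there is a menu whose unique PPE is the sure sale $F_p$.*

*(ii) In every PPE of every menu, profit is at most $P(G)$. If $\lambda^V\le2$ or $\omega$ is certain, it is at most $\Pi(G,R)$.*

*Thus $\Pi(G,R)$ is the supremum of PPE profit if $\lambda^V\le2$, if $\omega$ is certain, or if $\Pi(G,R)=P(G)$.*

The condition $\lambda^V\le2$ allows a loss in consumption to weigh up to three times as much as an equal gain. No restriction is placed on $\lambda^M$.

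Since $P(O)=a+b$ and $Q(O)=a+b/2$, Section 2.3 gives the following.

**COROLLARY 1.** *Suppose that the reference is fixed, and that $\lambda^V\le2$ or $\omega$ is certain. The supremum of PPE profit over all finite mechanisms is $a+\min\{b,(b+\lambda^MR)/2\}$.*

**How do rejected offers raise the price?** Take $G=O$ and $R=0$. The seller lists a *ladder* of offers, whose $i$th rung delivers the good with probability $i/n$. Each rung is paid for through a small probability of a large bill. Such a bill is almost entirely a loss whatever the consumer expects, so its utility cost hardly depends on her reference.

A consumer who expects rung $i$ values the extra delivery probability on the next rung at $(a+bi/n)/n$. If the extra cost is slightly smaller, no rung below the top is credible. The top rung then costs almost $\int_0^1(a+bx)\,dx=a+b/2$ in utility. The seller collects only a fraction $1/(1+\lambda^M)$ of this cost if she takes that rung. He therefore adds a sure sale at a price just below $a+b/2$, which she prefers.

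**Why does an unpaid prize help?** Suppose that the rungs also carry a growing probability of the prize $R$. As the consumer climbs, she becomes attached to the prize, and accepts bills with a total utility cost of $(1+\lambda^M/2)R$ in return. At the top, the prize is worth only $R$. Her alternative equilibrium is thus worse by $\lambda^MR/2$, and the sure price can rise by that amount.

### 3.3 Optimal Menus without Equilibrium Selection

The preceding menus rely on the consumer to choose the better of her credible plans. The next result describes what the seller can achieve without relying on this.

**PROPOSITION 2.** *For any $\lambda^V,\lambda^M,R\ge0$, a contract $F\ne G$ is the only PE of some menu if and only if $\Phi(F)>\Phi(G)$. Such a menu need only use payments that occur in $F$ or $G$. The seller's guarantee is*
$$\frac{2Q(G)}{2+\lambda^M}.$$

Neither prizes nor large bills improve the guarantee. When $G=O$, it suffices to offer raffles with three outcomes: nothing, the good for free, and the good at the regular price.

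**COROLLARY 2.** *If the reference is fixed and $\lambda^V\le\lambda^M$, every finite mechanism has a PE with profit at most $\mathbb E[\omega]$.*

This follows from $b\le\lambda^Va$. For such a consumer, any finite scheme that earns more than the expected value depends on equilibrium selection.

## 4. Price Commitment and Reference Updating

This section uses the two states of Lin (2021). The value is $H$ with probability $q\in(0,1)$ and $L\in(0,H)$ otherwise, so that $b=\lambda^V[L+q^2(H-L)]$. As in that paper, a seller who does not commit to a spot price observes the state and sets $p_2=\omega$.

### 4.1 The Spot Price

**PROPOSITION 3.** *Suppose that the reference updates, the spot market has a posted price, the seller may offer any advance menu, and the consumer follows a PPE.*

*(i) If $\lambda^V>0$, then for every $R$, committing to $p_2=H$ yields a strictly higher supremum of profit than not committing.*

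*(ii) If $\lambda^M>0$ and $R$ is sufficiently large, the best committed policy is either to set $p_2=H$ or to close the spot market. The former is strictly better if and only if $\lambda^M(H-a-b)>\lambda^Va$.*

Lin's commitment result therefore survives when advance offers are unrestricted. The spot market itself may become a liability, since a ladder can prevent abstention without giving the consumer a second chance to buy.

### 4.2 What Reference Updating Contributes

**PROPOSITION 4.** *Let $\lambda^V=\lambda^M=\lambda>0$.*

*(i) With a fixed reference, the guarantee over all finite mechanisms is*
$$\mathbb E[\omega]-\frac{\lambda}{2+\lambda}\,q(1-q)(H-L).$$

*(ii) With an updated reference, for every $\varepsilon>0$ there are an advance menu and a spot menu, both with nonnegative payments, such that the consumer can refuse all offers and yet in every PE pre-purchases at a price above*
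$$\mathbb E[\omega]+\frac{\lambda}{2+\lambda}\,q(1-q)(H+L)-\varepsilon.$$

For example, let $q=1/2$, $H=2$, $L=1$, and $\lambda=1$. The expected value is $1.5$, and Lin's optimal advance price is $2$. With a fixed reference, the supremum of PPE profit is $2.125$ without prizes and $2.75$ once $R\ge1.25$. The guarantee is only $17/12$ with a fixed reference, but at least $1.75$ with updating.

## 5. Further Analysis

Now let the consumer privately know her type $\theta$ before forming her reference. The type belongs to a finite set $\Theta$ and has probability $\pi_\theta>0$. It determines her distribution of $\omega$ and her coefficient $\lambda^V$, and hence $U_\theta$, $\Phi_\theta$, $a_\theta$, and $b_\theta$. The coefficient $\lambda^M$ is common to all types.

In this section the default is $O$, and contracts do not depend on $\omega$. If each type knows her value and the reference is fixed, such menus again cover all finite mechanisms.

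### 5.1 A Revelation Principle for Preferred Personal Equilibrium

An assignment of contracts $(F^\theta)_{\theta\in\Theta}$ is **implementable** if there is a menu in which $F^\theta$ is the unique PPE of each type $\theta$. Let $\mathcal A$ consist of $O$ and the assigned contracts. Consider two conditions on each $\theta$ and each $C\in\mathcal A\setminus\{F^\theta\}$.

- **Incentive compatibility:** $U_\theta(F^\theta|F^\theta)\ge U_\theta(C|F^\theta)$.
- **Separation:** if $U_\theta(C|C)\ge U_\theta(F^\theta|F^\theta)$, there is a contract $D$ such that $U_\theta(D|C)>U_\theta(C|C)$, while $U_\tau(D|C)\le U_\tau(C|C)$ for every type $\tau$ assigned to $C$.

The conditions hold *strictly* if the incentive inequalities and the inequalities for the types $\tau$ are strict.

**PROPOSITION 5.** *Suppose that $\lambda^M>0$ and prizes are not capped. Every implementable assignment satisfies incentive compatibility and separation. Every assignment that satisfies them strictly is implementable.*

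Separation is an analogue of Maskin's (1999) monotonicity. Neither condition requires a type to prefer her assigned plan to her other credible plans in $\mathcal A$, including abstention.

For instance, suppose that $a_\theta$ and $a_\theta+b_\theta$ are strictly increasing in $\theta$, and take a price $p>0$ different from every $a_\theta+b_\theta$. Assign $F_p$ to the types with $a_\theta+b_\theta>p$, and $O$ to the rest. This assignment is strictly incentive compatible. At $C=F_p$, the contract $O$ separates the types strictly. At $C=O$, a sure sale does so if its price times $1+\lambda^M$ lies strictly between the two groups' expected values. The assignment is therefore implementable.

### 5.2 The Guarantee with Private Information

The guarantee is now computed by letting each type play the PE in which she pays least. For $x\in[0,1]^\Theta$, let $\Theta_x(t)=\{\theta:x_\theta>t\}$.

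**PROPOSITION 6.** *For any $\lambda^M,R\ge0$, the guarantee is*
$$\frac{2}{2+\lambda^M}\ \sup_{x\in[0,1]^\Theta}\int_0^1\pi\big(\Theta_x(t)\big)\min_{\theta\in\Theta_x(t)}(a_\theta+b_\theta t)\,dt,$$
*where the integrand is zero when $\Theta_x(t)$ is empty.*

In effect, the seller sells delivery probability in small increments, and each type stops at the first increment that she finds too expensive. No ordering of types is needed.

If each type knows her value $\theta$ and $\lambda^V$ is common, then $a_\theta+b_\theta t=\theta(1+\lambda^Vt)$. The same set of types then maximizes the integrand at every $t$, which gives the following.

**COROLLARY 3.** *With privately known values and common coefficients, the guarantee is $(2+\lambda^V)/(2+\lambda^M)$ times the standard monopoly profit $\max_pp\Pr(\theta\ge p)$.*

With equal coefficients and a fixed reference, loss aversion thus leaves this seller's guarantee exactly at its standard level.

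## 6. Concluding Remarks

Rejected offers let a seller decide which plans are credible, subject to one constraint: a contract with the highest potential always remains an equilibrium. This fact determines his guarantee. Together with the credibility of the purchase itself, it also yields the bound on his profit under PPE.

Propositions 2, 4, and 6 concern only the set of PEs. They also apply to the piecewise-linear model of Kőszegi and Rabin (2006), with gain weight $\eta$ and loss weight $\eta\ell$, after setting $\lambda^d=\eta(\ell-1)/(1+\eta)$. The two utility functions differ only by a positive factor and a term that depends on the reference alone. In contrast, the bound involving $Q(G)$ in Proposition 1 uses the loss-only ranking of equilibria.

The constructions for Propositions 1 and 5 use large stakes with small probabilities, and so rely on linear utility. I have not determined the PPE optimum when the consumer's payments are capped. It also remains open when $\lambda^V>2$, the value is uncertain, and $\Pi(G,R)<P(G)$. In that case, Proposition 1 places it between these two numbers.

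## Appendix: Proofs

Write $\gamma=\lambda^V$ and $\lambda=\lambda^M$. Payments that appear in the same expectation are independent, and a prime on a payment denotes an independent copy. Jensen's inequality gives
$$\mathbb E(m-\mathbb Em)^+=\mathbb E(\mathbb Em-m)^+\le\mathbb E(m-m')^+.\tag{7}$$

Every contract satisfies $0\le S^V_D\le s$ on $[0,\infty)$. The value part of $\Phi(D)$ is $\int_0^\infty[S^V_D+\frac\gamma2(S^V_D)^2]\,dz$, which is at most $a+b/2$. Its money part is $-c(D)$, where
$$c(D)=\mathbb Em+\tfrac\lambda2\,\mathbb E\max\{m,m'\}\ \ge\ (1+\tfrac\lambda2)\,\mathbb Em.\tag{8}$$

### Proof of Lemma 1

The expected loss in dimension $d$ is $\int S^d_Z(1-S^d_D)\,dz$. A difference of means is the integral of the difference of survival functions. Hence
$$U(D|Z)-U(C|Z)=\sum_d\int(S^d_D-S^d_C)(1+\lambda^dS^d_Z)\,dz,\tag{9}$$
which gives (4). The minimum of two independent draws has survival function $(S^d_D)^2$, so
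$$\Phi(D)-\Phi(C)=\sum_d\int(S^d_D-S^d_C)\Big(1+\lambda^d\,\frac{S^d_D+S^d_C}{2}\Big)dz.$$
Subtracting (9) with $Z=C$ gives (3).

By (3), a maximizer of $\Phi$ on the menu is a PE. If $\sigma$ is a local maximizer among plans, apply (3) to $\sigma$ and $(1-\varepsilon)\sigma+\varepsilon D$ for small $\varepsilon>0$. This gives $U(D|\sigma)\le U(\sigma|\sigma)$ for every $D$ in the menu, so $\sigma$ is a PE. ∎

These integral formulas also show that $U(\sigma|\sigma)$ is convex in $\sigma$, and that $c(\sigma)$ is a concave quadratic function of $\sigma$.

### Proof of Proposition 1

**Part (i).** Equation (5) gives $P(G)\ge\mathbb Em_G$. By (8), $Q(G)\ge c(G)\ge\mathbb Em_G-\lambda R/2$. Thus $\Pi(G,R)\ge\mathbb Em_G$. If equality holds, the menu $\{G\}$ earns $\Pi(G,R)$. Otherwise, fix $p$ with $\mathbb Em_G<p<\Pi(G,R)$, and write $F=F_p$.

*Step 1: a path of improvements that never moves away from $F$.* For $x,y\in[0,1]$, define a contract $C(x,y)$ by its marginals.

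- With probability $x$, the good is delivered in every state. Otherwise, delivery is as in $G$.
- With probability $y$, the payment is $-R$. Otherwise, it is distributed as $m_G$.

Both survival functions are nondecreasing in $(x,y)$, and $C(0,0)=G$.

Let $\Psi$ be the distribution function of $m_G$, and let $\Psi_y=(1-y)\Psi+y$ on $[-R,\infty)$. Then
$$\|C(x,y)-F\|^2=A(1-x)^2+N(y),$$
where
$$A=\gamma\int_0^\infty(s-S_G^V)^2,\qquad N(y)=\lambda\int_{-R}^p\Psi_y^2+\lambda\int_p^\infty(1-\Psi_y)^2.$$
The function $N$ is convex, and $N(1)=\lambda(p+R)$. Moreover,
$$\begin{aligned}N'(0)&=2\lambda\Big[\int_{-R}^p\Psi(1-\Psi)-\int_p^\infty(1-\Psi)^2\Big]\\&=2\lambda\big[\mathbb E(m_G-m_G')^+-\mathbb E(m_G-p)^+\big]\ \ge\ 0,\end{aligned}$$
by (7) and $p>\mathbb Em_G$. Hence $N$ is nondecreasing. Let $\bar y$ be the largest $y\in[0,1]$ with $N(y)\le A+N(0)$. Then
$$N(\bar y)=\min\{\|G-F\|^2,\ \lambda(p+R)\}.\tag{10}$$

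Raise $y$ from $0$ to $\bar y$, choosing $x\in[0,1]$ so that $A(1-x)^2+N(y)$ stays constant. If $A=0$, keep $x=0$. Then raise $x$ to $1$. This path is continuous and nondecreasing in both coordinates, and the distance to $F$ never increases along it.

Choose finitely many successive points on the path, including its endpoints, whose coordinates differ by at most $\delta$ from one point to the next. Delete repeated contracts, and call the remaining ones $C_0=G,C_1,\dots,C_n=C(1,\bar y)$. The squared distance between two contracts on the path is a fixed linear combination of the squared coordinate differences. Therefore $\sum_i\|C_{i+1}-C_i\|^2=O(\delta)$.

*Step 2: fees.* Put $w_i=U(C_{i+1}|C_i)-U(C_i|C_i)$, which is positive by (9). I claim that
$$\langle C_{i+1}-C_i,Z-C_i\rangle\ge0\qquad\text{for }Z\in\{C_i,\dots,C_n,F\}.$$
For $Z=C_j$, this holds because the survival functions increase along the path. For $Z=F$, twice the inner product equals
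$$\|F-C_i\|^2-\|F-C_{i+1}\|^2+\|C_{i+1}-C_i\|^2,$$
which is nonnegative by Step 1.

Fix $\kappa\in(0,1)$, and set $T_i=\kappa\sum_{j<i}w_j$. By (4), for $i<n$,
$$U(C_{i+1}|Z)-T_{i+1}>U(C_i|Z)-T_i\qquad\text{for }Z\in\{C_i,\dots,C_n,F\}.\tag{11}$$

By (3), $T_n\to\Phi(C_n)-\Phi(G)$ as $\delta\to0$ and $\kappa\to1$. Using (3) again, $U(C_n|F)-T_n-U(F|F)$ tends to $\Phi(G)-\Phi(F)-N(\bar y)/2$. By (3), (6), and (10), this limit equals
$$\max\big\{U(G|F)-U(F|F),\ \ p-Q(G)-\lambda R/2\big\}.$$
It is negative because $p<\Pi(G,R)$. We can therefore fix $\delta$ and $\kappa$ so that
$$U(C_n|F)-T_n<U(F|F).\tag{12}$$

*Step 3: turning the fees into rare bills.* For large $X$, obtain $D_i$ from $C_i$ by replacing its payment with $X$, independently with probability $e_i=T_i/((1+\lambda)X)$. Note that $D_0=G$.

As $X\to\infty$, the change in the expected payment tends to $e_iX=T_i/(1+\lambda)$. So does the change in the expected monetary loss against any of our references. Indeed, a bill compared with an ordinary reference payment produces a loss of $X+O(1)$. A bill in the reference has vanishing probability and produces no loss. Consequently,
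$$U(D_i|D_j)\to U(C_i|C_j)-T_i,\qquad U(D_i|F)\to U(C_i|F)-T_i.$$
There are finitely many inequalities in (11) and (12), and all are strict. For large $X$, we thus have
$$U(D_{i+1}|Z)>U(D_i|Z)\quad\text{for }i<n,\ Z\in\{D_i,\dots,D_n,F\},\tag{13}$$
$$U(F|F)>U(D_n|F).\tag{14}$$

*Step 4: the equilibria of the menu $\{D_0,\dots,D_n,F\}$.* By (13) with $Z=F$ and (14), $F$ is a PE.

Suppose that the lowest rung in the support of a plan $\sigma$ is $D_i$, with $i<n$. Averaging (13) over $\sigma$ shows that $D_{i+1}$ is strictly better than $D_i$ under the reference $\sigma$. Hence every PE is supported on $\{D_n,F\}$.

These two contracts have the same value marginal. If $\hat m$ is the payment in $D_n$, then (14) reads $p<\mathbb E\hat m+\lambda\mathbb E(\hat m-p)^+$. It follows that
$$p<\mathbb E\hat m+\lambda\mathbb E(\hat m-\hat m')^+.$$
This is immediate if $p<\mathbb E\hat m$, and follows from (7) otherwise. Thus $U(F|F)>U(D_n|D_n)$. By convexity, $U(\sigma|\sigma)<U(F|F)$ for every plan on $\{D_n,F\}$ other than $F$. Hence $F$ is the unique PPE.

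**Part (ii).** Let $\sigma$ be a PPE, with payment $m$, profit $\bar m=\mathbb Em$, and value survival function $f=S^V_\sigma$. Put $g=S^V_G$.

*The bound $P(G)$.* The inequality $U(\sigma|\sigma)\ge U(G|\sigma)$ reads
$$\bar m\le\int_0^\infty(f-g)(1+\gamma f)\,dz+\mathbb Em_G+\lambda\big[\mathbb E(m_G-m')^+-\mathbb E(m-m')^+\big].$$
The integrand is convex in $f\in[0,s]$. It is nonpositive at $f=0$ and nonnegative at $f=s$, so it is at most $(s-g)(1+\gamma s)$.

Also, $(m_G-m')^+\le(m_G-\bar m)^++(\bar m-m')^+$. By (7), the bracket is therefore at most $\mathbb E(m_G-\bar m)^+$. Thus $\bar m$ is at most the right side of (5) evaluated at $p=\bar m$. That side is nonincreasing in $p$, so $\bar m\le P(G)$.

*The bound $Q(G)+\lambda R/2$.* Let $D^*$ maximize $\Phi$ on the menu, with payment $m^*$ and value survival function $h$. Three inequalities hold:

- $\Phi(D^*)\ge\Phi(G)$, because $G$ is in the menu;
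- $U(\sigma|\sigma)\ge U(D^*|\sigma)$, because $\sigma$ is a PE;
- $U(\sigma|\sigma)\ge U(D^*|D^*)$, because $D^*$ is a PE and $\sigma$ is preferred.

Together they give
$$2\Phi(G)\le2U(\sigma|\sigma)-U(D^*|\sigma)-U(D^*|D^*)+2\Phi(D^*).\tag{15}$$

The value part of the right side is
$$\int_0^\infty\big[(2-\gamma)f+2\gamma f^2+\gamma h(1-f)\big]dz.$$
Replacing $h$ by $s$ weakly raises the integrand. The resulting expression is convex in $f$, and equals $\gamma s$ at $f=0$ and $2s+\gamma s^2$ at $f=s$. The second value is at least the first if $\gamma\le2$ or $s\in\{0,1\}$. Under either hypothesis of the proposition, the value part is therefore at most $2a+b$.

The money part of $2\Phi(D^*)-U(D^*|D^*)$ is $-(1+\lambda)\mathbb Em^*$. Hence the money part of the right side of (15) is
$$-2\bar m-2\lambda\mathbb E(m-m')^++\lambda\mathbb E(m^*-m)^+-\lambda\mathbb Em^*.$$
The last two terms sum to $-\lambda\mathbb E\min\{m,m^*\}\le\lambda R$. Thus (15) implies $2\Phi(G)\le2a+b-2\bar m+\lambda R$, which is the required bound. ∎

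The following lemma is used in the proofs of Propositions 2, 4, and 6.

**LEMMA 2.** *Let $(D_t)_{0\le t\le\bar t}$ be contracts, and let $t^*\in[0,\bar t]$. Suppose that, for some $K,\rho>0$:*

- *each $S^d_{D_t}(z)$ is monotone in $t$, in a direction that may depend on $d$ and $z$;*
- *$\|D_{t'}-D_t\|\le K|t'-t|$ for all $t,t'$;*
- *$\Phi(D_{t'})-\Phi(D_t)\ge\rho(t'-t)$ whenever $t<t'\le t^*$.*

*Take the menu given by a sufficiently fine finite grid containing $0$, $t^*$, and $\bar t$. Every PE of this menu is supported on contracts with $t\ge t^*$.*

*Proof.* Suppose that the lowest index in the support of $\sigma$ is $t<t^*$. Let $t'$ be the next grid point. Monotonicity gives $\langle D_{t'}-D_t,\sigma-D_t\rangle\ge0$. By (3) and (4),
$$U(D_{t'}|\sigma)-U(D_t|\sigma)\ge\rho(t'-t)-\tfrac12K^2(t'-t)^2.$$
This is positive when the mesh is below $2\rho/K^2$, so $\sigma$ is not a PE. ∎

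### Proof of Proposition 2

*Necessity.* If $\Phi(F)\le\Phi(G)$, some contract other than $F$ maximizes $\Phi$ on the menu. It is a PE by Lemma 1.

*Sufficiency.* Suppose that $\Phi(F)>\Phi(G)$. Let $J$ have survival functions $\max\{S^d_F,S^d_G\}$. Each jump of this maximum is at most the larger of the two corresponding jumps. Hence $J$ uses only payments that occur in $F$ or $G$. It also gives each positive consumption value at most its prior probability, so it is a feasible contract.

Put $\Delta_d=S^d_F-S^d_G$. For $0\le y\le x\le1$, the contract $(1-x)G+(x-y)J+yF$ has survival functions $S^d_G+x\Delta_d^+-y\Delta_d^-$. Its potential is $\Phi(G)+u(x)-v(y)$, where
$$u(x)=\sum_d\int\Big[x\Delta_d^+(1+\lambda^dS^d_G)+\frac{\lambda^d}{2}(x\Delta_d^+)^2\Big]dz,$$
$$v(y)=\sum_d\int\Big[y\Delta_d^-(1+\lambda^dS^d_G)-\frac{\lambda^d}{2}(y\Delta_d^-)^2\Big]dz.$$
We have $u(1)>v(1)\ge0$. The function $u$ is convex, with $u'\ge\sum_d\int\Delta_d^+>0$. The function $v$ is concave, with $v'\ge\sum_d\int\Delta_d^-$, because $\Delta_d^-\le S^d_G$.

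Let $\kappa=v(1)/u(1)<1$. If $\kappa=0$, then $J=F$, and we put $y(x)=0$. Otherwise, define $y(x)$ by $v(y(x))=\kappa u(x)$. This function is increasing and Lipschitz, with $y(0)=0$ and $y(1)=1$. It satisfies $y(x)\le x$ because $v(x)\ge xv(1)\ge\kappa u(x)$.

We obtain a path from $G$ to $F$ with potential $\Phi(G)+(1-\kappa)u(x)$. It satisfies Lemma 2 with $t^*=\bar t=1$. On a fine grid, $F$ is therefore the only PE.

*The guarantee.* By (8), any contract with potential at least $\Phi(G)$ earns at most $2Q(G)/(2+\lambda)$. This applies to the PE that maximizes $\Phi$, which gives the upper bound. It also applies to $G$. If $G$ attains the bound, use the menu $\{G\}$. Otherwise, by (6) and the sufficiency part, a sure sale at any price just below the bound can be made the only PE. ∎

### Proof of Proposition 3

For $L<p_2\le H$, equation (5) becomes
$$p=(1-q)(1+\gamma)L+qp_2+\lambda q(p_2-p)^+.\tag{16}$$
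In particular, $P(G(H))$ solves $p=a+\gamma(1-q)L+\lambda q(H-p)^+$. Direct calculation gives $\Phi(G(H))=qH[\gamma q-\lambda(2-q)]/2$, and so
$$Q(G(H))=a+\tfrac\gamma2(1-q^2)L+\tfrac\lambda2q(2-q)H.\tag{17}$$

(i) Without commitment, the default delivers the good in every state at the price $\omega$. By Proposition 1(ii), profit is at most the solution $p_0$ of $p=a+\lambda\mathbb E(\omega-p)^+$. Since $p_0\ge a>L$, we have $p_0=a+\lambda q(H-p_0)^+$.

If $\gamma>0$, it follows that $p_0<P(G(H))$. Also,
$$p_0\le a+\lambda q(H-a)=a+\lambda q(1-q)(H-L)<Q(G(H)).$$
Thus $p_0<\Pi(G(H),R)$, and Proposition 1(i) completes the argument.

(ii) The numbers $P(G(p_2))$ and $Q(G(p_2))$ are bounded over $p_2\ge0$. For large $R$, the supremum of profit is therefore $P(G(p_2))$ for every $p_2$.

This number equals $p_2$ when $p_2\le L$. It increases on $(L,H]$ by (16), and it equals $a+b>L$ when $p_2>H$. Finally, $P(G(H))>a+b$ if and only if
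$$b-\gamma(1-q)L<\lambda q(H-a-b)^+.$$
The left side equals $\gamma qa$, which gives the stated condition. ∎

### Proof of Proposition 4

(i) Apply Proposition 2 to $G=O$, and use $\lambda a-b=\lambda q(1-q)(H-L)$.

(ii) Fix $p_2\in(L,H)$. For $t\in[0,1]$, let the spot contract $D_t$ deliver the good with probability $t$. It charges $p_2$ with probability $y(t)\in[0,1]$ and nothing otherwise, where
$$(1+\lambda)y-\tfrac\lambda2y^2=t+\tfrac\lambda2t^2.$$
The function $y(t)$ is increasing and Lipschitz, $D_0=O$, and $D_1=F_{p_2}$.

For a consumer who knows $\omega$, the potential of $D_t$ is $(\omega-p_2)(t+\lambda t^2/2)$. Apply Lemma 2 to this path in state $H$, and to the reversed path in state $L$. On a sufficiently fine grid, the only spot PE is $D_1$ in state $H$ and $D_0$ in state $L$.

Waiting therefore yields $G(p_2)$ in every PE of the two-stage game. By Proposition 2, an advance menu can make pre-purchase the only PE at any price just below $2Q(G(p_2))/(2+\lambda)$. As $p_2\uparrow H$, equation (17) shows that this bound tends to $a+\lambda q(1-q)(H+L)/(2+\lambda)$. ∎

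### Proof of Proposition 5

*Necessity.* The menu contains $\mathcal A$, and each $F^\theta$ is a PE for its type. This gives incentive compatibility. If $C\in\mathcal A\setminus\{F^\theta\}$ and $U_\theta(C|C)\ge U_\theta(F^\theta|F^\theta)$, then $C$ cannot be a PE for $\theta$. Some contract $D$ in the menu is thus a strictly profitable deviation from $C$ for $\theta$. It is not one for any type assigned to $C$. This gives separation.

*Sufficiency, Step 1: a deviation from every unwanted plan.* Call a contract $D$ *harmless* if $U_\tau(D|F^\tau)<U_\tau(F^\tau|F^\tau)$ for all $\tau$. Let $K_\theta$ be the compact set of plans $\sigma$ on $\mathcal A$ with $U_\theta(\sigma|\sigma)\ge U_\theta(F^\theta|F^\theta)$. For each $\sigma\in K_\theta$ other than $F^\theta$, there is a harmless $D$ with $U_\theta(D|\sigma)>U_\theta(\sigma|\sigma)$. There are two cases.

- If $\sigma$ is not concentrated on a single assigned contract, it is harmless by strict incentive compatibility. Lower all its payments slightly to obtain $D$.
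- If $\sigma$ is an assigned contract $C$, mix $C$ with a small weight on the separating contract. The mixture satisfies the required inequality for the types assigned to $C$ by strict separation. It does so for all other types by strict incentive compatibility.

In an open neighborhood $N_\theta$ of the plan $F^\theta$, the contract $F^\theta$ is the unique best response in $\mathcal A$. The open sets $\{\sigma:U_\theta(D|\sigma)>U_\theta(\sigma|\sigma)\}$, for harmless $D$, cover the compact set $K_\theta\setminus N_\theta$. Take a finite subcover for each type, and let $\mathcal D$ collect the contracts used.

Consider the disjoint union of $\mathcal A$ and $\mathcal D$. In this menu, $F^\theta$ is the unique best response to itself for type $\theta$, and it is her only PE in $K_\theta$.

*Step 2: making the added contracts unpleasant to expect.* Fix a positive integer $B$, and modify each contract in $\mathcal D$ by an independent draw. Its payment is replaced by $-X$ with probability $B/(\lambda X)$, and by $X$ with probability $B/(\lambda(1+\lambda)X)$. Leave $\mathcal A$ unchanged, and write $\tilde U_\theta$ for utility after these modifications.

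Let $X\to\infty$. In the chosen contract, the prize adds $B/\lambda$ to utility and the bill subtracts $B/\lambda$. In the reference, the prize subtracts $B$, while the bill has no effect in the limit. The event that both draws are exceptional contributes $O(1/X)$. We can thus choose $X$ so that, for every type and every pair $C,Z$ in the menu,
$$\big|\tilde U_\theta(C|Z)-U_\theta(C|Z)+B\,\mathbf 1\{Z\in\mathcal D\}\big|\le1/B.\tag{18}$$
For large $B$, each $F^\theta$ remains a PE for its type.

Suppose that implementation fails for all large $B$. Along a subsequence, some fixed type $\theta$ has PEs $\sigma_B\ne F^\theta$ with $\tilde U_\theta(\sigma_B|\sigma_B)\ge U_\theta(F^\theta|F^\theta)$, and their weights converge to those of a plan $\sigma$.

By (18), $B\sigma_B(\mathcal D)$ is bounded. Hence $\sigma$ is supported on $\mathcal A$, and (18) also gives $\sigma\in K_\theta$. The indicator term in (18) cancels when two contracts are compared under the same reference. Therefore $\sigma$ is a PE of the unmodified menu, and Step 1 gives $\sigma=F^\theta$.

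But then $F^\theta$ is the unique best response to $\sigma_B$ for large $B$. This forces $\sigma_B=F^\theta$, a contradiction. ∎

### Proof of Proposition 6

A plan $\sigma$ with delivery probability $t$ has $\Phi_\theta(\sigma)=W_\theta(t)-c(\sigma)$, where $W_\theta(t)=a_\theta t+b_\theta t^2/2$.

*Upper bound.* Fix a menu whose largest delivery probability is $\bar t$. For $t\in[0,\bar t]$, let $\underline c(t)$ be the minimum of $c$ over plans with delivery probability $t$. Since $O$ is in the menu, $\underline c(0)\le0$.

These sets of plans are parallel slices of a simplex. They vary continuously with $t$, so $\underline c$ is continuous. Since $c$ is concave, its minimum is attained at a vertex of the slice, which mixes at most two contracts. Thus $\underline c$ is the lower envelope of finitely many quadratics defined on intervals. In particular, it is piecewise quadratic with finitely many pieces.

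Let $x_\theta$ be the largest $t$ such that $W_\theta-\underline c$ is nondecreasing on $[0,t]$. Because there are finitely many pieces, $x_\theta$ is a local maximizer of $W_\theta-\underline c$. A plan attaining $\underline c(x_\theta)$ is then a local maximizer of $\Phi_\theta$, and hence a PE by Lemma 1. By (8), its expected payment is at most $2\underline c(x_\theta)/(2+\lambda)$.

For almost every $t<x_\theta$, we have $\underline c'(t)\le a_\theta+b_\theta t$. Therefore
$$\sum_\theta\pi_\theta\,\underline c(x_\theta)\le\int_0^{\bar t}\pi(\Theta_x(t))\,\underline c'(t)\,dt\le\int_0^1\pi(\Theta_x(t))\min_{\theta\in\Theta_x(t)}(a_\theta+b_\theta t)\,dt.$$

*Lower bound.* Fix $x\ne0$ and $\kappa\in(0,1)$. For $t\le\max_\theta x_\theta$, put
$$\Lambda(t)=\kappa\int_0^t\min_{\theta\in\Theta_x(z)}(a_\theta+b_\theta z)\,dz.$$
This function is strictly increasing and Lipschitz. List the distinct numbers among $0$ and the $x_\theta$ as $0=t_0<\dots<t_n$, and set $p_j=2\Lambda(t_j)/(2+\lambda)$.

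For $t\in[t_j,t_{j+1}]$, let $D_t$ deliver the good with probability $t$. It charges $p_{j+1}$ with probability $y$ and $p_j$ otherwise, where $y\in[0,1]$ solves
$$c(D_t)=(1+\tfrac\lambda2)p_j+(p_{j+1}-p_j)\big[(1+\lambda)y-\tfrac\lambda2y^2\big]=\Lambda(t).$$
The bracket has derivative at least $1$, so $y$ rises from $0$ to $1$ as a Lipschitz function of $t$. The path starts at $O$, and its survival functions are monotone in $t$. On $[0,x_\theta]$, the potential $W_\theta-\Lambda$ has slope at least $(1-\kappa)a_\theta>0$.

Apply Lemma 2 to each type, with $t^*=x_\theta$, on one sufficiently fine grid containing all the $t_j$. In every PE, type $\theta$ pays at least $2\Lambda(x_\theta)/(2+\lambda)$. Averaging over types and letting $\kappa\to1$ gives the stated value. ∎
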